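# The monopolist's problem: universality of polynomial markets, and persistent irregularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghisi and Gobbino proved that the monopolist's problem has a minimizer under very general assumptions, that the products which can be bought form a compact set, and that the price is continuous on this set. We ask how much more can be said when the data are very regular and the consumers depend on one parameter. No single crossing condition is assumed.

For every $k$ we construct a one-parameter family of quasilinear markets, with consumers uniformly distributed in $[0,1]$, products in a cube of high dimension, and polynomial valuations and costs. In this family every compact subset of $[0,1]^k$ containing the origin occurs as the smallest projection of an optimal product line. Every continuous curve in $[0,1]^k$ occurs as the projection of the optimal allocation on a fixed subinterval of consumers.

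We also show that irregularity can survive perturbations. For every $\alpha\in(0,1)$ there is an open set of quasilinear markets, with consumers on four circles and products of dimension at most two, in which the optimal price along a circle of products is of class $C^2$, but is not of class $C^{2,\alpha}$ on any arc. This open set contains real analytic markets.

**Mathematics Subject Classification 2020:** 49N60, 49J45, 91B03.

**Key words:** monopolist, screening, regularity, universality, Weierstrass function.

## 1 Introduction

This paper concerns the minimizers of the variational problem studied by Ghisi and Gobbino in [9], a generalization of the model of Rochet and Choné [18]. That paper settles existence, relaxation and approximation, and leaves aside the regularity and the qualitative properties of minimizers. Its only general information on the optimal product line is that it is compact and that the price is continuous on it.

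One might expect much more from polynomial data, for instance a product line made of finitely many smooth pieces. One might at least expect piecewise smoothness for generic smooth data. We show that both expectations are false.

We keep the sign conventions of [9], so consumers minimize a stress and the monopolist minimizes a cost.

The rest of this section describes the model, the earlier literature, our assumptions and our results. Section 2 collects the general facts that we use. Section 3 contains the precise statements, and section 4 the proofs. In section 5 we derive some concrete counterexamples.

### 1.1 The model

The data are a set $X$ of consumers with a probability measure $\mu$, a set $Y$ of products containing a null product $y_\star$, a stress $s(x,y,\pi)$, and a cost $c(y,\pi)$, where $\pi$ is the price. The set $\mathcal P$ of price lists consists of the lower semicontinuous functions $p:Y\to\mathbb R$ with $p(y_\star)\le0$.

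The best choices of consumer $x$, and the product line, are
$$A_p(x):=\arg\min\{s(x,y,p(y)):y\in Y\},\qquad \mathcal A_p:=\bigcup_{x\in X}A_p(x).$$
Let $m_p(x)$ and $M_p(x)$ be the minimum and the maximum of $c(y,p(y))$ on $A_p(x)$. The optimistic and the pessimistic expected costs are
$$\mathcal G(p):=\int_X m_p\,d\mu,\qquad \mathcal F(p):=\int_X M_p\,d\mu .$$
Unless otherwise stated, a *minimizer* is a minimizer of $\mathcal G$. We also set
$$B_p(x):=\{y\in A_p(x):c(y,p(y))=m_p(x)\}.$$
These are the products that $x$ buys in the optimistic forecast, so $B_p$ describes the allocation.

### 1.2 Previous work

The known regularity theorems need structural conditions on preferences. In the bilinear model, $C^1$ regularity of the consumers' rent was obtained in [18] and by Carlier and Lachand-Robert [4]. McCann, Rankin and Zhang [15] proved interior $C^{1,1}$ regularity under the twist and curvature conditions of Figalli, Kim and McCann [7], with uniformly convex costs. They showed that this is optimal by an example in which the second derivative jumps at one point. The singularities of the free boundary are studied in [14].

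Without single crossing, a whole interval of consumers may be indifferent between distant products. This was analyzed by Araujo and Moreira [1] and by Schottmüller [20]. Such ties are the mechanism behind both of our constructions.

A further line of research concerns the complexity of optimal menus for several goods. Daskalakis, Deckelbaum and Tzamos [6] gave an example with polynomial densities whose optimal menu is infinite. Lahr, Niemeyer and Pycia [13] proved that infinite menus are generic. Lahr and Niemeyer [12] showed that, up to small perturbations, essentially every mechanism is optimal for some distribution of consumers. In the last result the distribution is chosen freely, so complexity of the solution can be inherited from the data.

In our setting too, a wild allocation is easy to force with one $C^\infty$ valuation: take one minus a nonnegative smooth function vanishing exactly on the desired graph. This is why we consider polynomial data and open sets of data. We know of no earlier universality theorem for the former, and of no earlier nowhere smooth optimum for the latter.

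Several of our tools are borrowed.

- Optimality is certified by virtual valuations, as in Mussa and Rosen [16] and Myerson [17], with multipliers for nonlocal constraints as in [2, 20].
- The pairing of real numbers in Lemma 4.3 is a variant of Lebesgue's space-filling curve (see [19]). Coding arbitrary sets through a Cantor set and a real parameter is a known idea in the model theory of the real line (see [10]).
- Rough invariant graphs over expanding maps are classical in dynamics (see [11]).

The form of our first theorem is modelled on the universality of finitely forcible graph limits, due to Cooper, Král' and Martins [5].

### 1.3 Assumptions

Throughout, a *market* satisfies the following conditions.

**(M1)** $X$ and $Y$ are compact metric spaces, and $\mu$ is a Borel probability measure.

**(M2)** $s(x,y,\pi)=\pi-h(x,y)$ and $c(y,\pi)=C(y)-\pi$, with $h$ and $C$ continuous.

**(M3)** $C\ge0$, $C(y_\star)=0$, and $h(\cdot,y_\star)=0$.

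Thus $h$ is a valuation and $C$ a production cost, as in the quasilinear model of Carlier [3]. Every market satisfies (Hp 1) through (Hp 9) of [9], with $c_1=c_2=1$.

### 1.4 Results

The first result says that, up to a projection, polynomial data impose nothing beyond compactness on the product line (see Theorem 3.1 and section 5).

**Theorem 1.1** *For every $k\ge1$ there is a family of markets, depending on $\theta\in[0,1]$, with $X=[0,1]$, $\mu$ the Lebesgue measure, $Y=[0,1]^N$, and $h(x,y)$, $C(y,\theta)$ polynomials, together with an interval $J\subset X$, such that the following holds. Let $a(y)$ denote the first $k$ coordinates of $y$.*

1. *For every compact $K\subseteq[0,1]^k$ containing $0$ there is $\theta$ such that $a(\mathcal A_p)\supseteq K$ for every minimizer $p$, with equality for some minimizer.*
2. *For every continuous $\psi:J\to[0,1]^k$ there is $\theta$ such that, for every minimizer $p$, we have $a(B_p(x))=\{\psi(x)\}$ for almost every $x\in J$.*

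The dimension $N$ and the degrees are large, but they depend only on $k$. The markets of Theorem 1.1 are finely tuned. The second result shows that a loss of regularity can also be stable (see Theorem 3.2).

**Theorem 1.2** *Let $X$ consist of four circles, and let $Y$ consist of two circles, two annuli and $y_\star$. For every $\alpha\in(0,1)$ there is a nonempty open set of markets in which all minimizers sell every product of the two circles, at the same price. This price is of class $C^2$, and is not of class $C^{2,\alpha}$ on any arc. In these markets $\mathcal F$ has no minimum.*

Both constructions violate the twist condition, and we make no claim about the bilinear model. According to [9], ties have no effect on the optimal value. Our results show that they can nevertheless determine the shape of the optimum.

## 2 Rents and ties: an overview

We use the following part of Theorems 3.1, 3.2 and 3.3 of [9].

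**Theorem 2.1 (Ghisi and Gobbino)** *In every market the objects of section 1.1 are well defined. For every $p\in\mathcal P$ the set $\mathcal A_p$ is compact, and the restriction of $p$ to it is continuous. The functional $\mathcal G$ has a minimum on $\mathcal P$, equal to the infimum of $\mathcal F$.*

The *rent* of a price list is
$$u_p(x):=\max\{h(x,y)-p(y):y\in Y\}\ge0 .$$
If $y\in A_p(x)$, then
$$h(\cdot,y)-p(y)\le u_p\quad\text{on }X,\qquad\text{with equality at }x. \tag{2.1}$$
In our markets $X$ is one-dimensional and $h_x$ is continuous. Hence $u_p$ is Lipschitz, and (2.1) implies that, for almost every $x$,
$$u_p'(x)=h_x(x,y)\qquad\forall y\in A_p(x). \tag{2.2}$$

Price lists will be built from rents in the standard way.

**Lemma 2.2** *Let $u:X\to[0,\infty)$ be continuous. For every $x$, let $y_x$ be a product such that $h(\cdot,y_x)-u$ attains its maximum at $x$. Assume that the closure $Y_0$ of $\{y_x:x\in X\}$ does not contain $y_\star$. Then there is $p\in\mathcal P$ such that $u_p=u$, $y_x\in A_p(x)$ for every $x$, and $\mathcal A_p\subseteq Y_0\cup\{y_\star\}$.*

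*Proof.* Set $p(y):=\max_x[h(x,y)-u(x)]$ on $Y_0$, $p(y_\star):=0$, and $p:=1+\max|h|$ elsewhere. This function is lower semicontinuous. We have $h(x,y)-p(y)\le u(x)$ for all $x,y$, with equality for $y=y_x$ and strict inequality for $y\notin Y_0\cup\{y_\star\}$. $\square$

We write $\|\cdot\|_{C^j}$ for the largest of the sup norms of the derivatives of order at most $j$.

## 3 Statements

### 3.1 Universality

A *polynomial family* consists of an integer $N\ge k$ and polynomials $h(x,y)$ and $C(y,\theta)$ which define a market for every $\theta\in[0,1]$, with $X=[0,1]$, $\mu$ the Lebesgue measure, $Y=[0,1]^N$ and $y_\star=0$. We denote by $a:Y\to[0,1]^k$ the projection on the first $k$ coordinates.

**Theorem 3.1** *For every $k\ge1$ there are a polynomial family and a nondegenerate closed interval $J\subset[0,1]$ with the following property. Let $R\subseteq J\times[0,1]^k$ be a compact set whose first projection is $J$, and let $R'$ be its second projection. Then there is $\theta\in[0,1]$ such that:*

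1. *for every minimizer $p$, almost every $x$, and every $y\in B_p(x)$, we have $(x,a(y))\in R$ if $x\in J$, and $a(y)=0$ if $x\notin J$;*
2. *some minimizer $p$ satisfies $a(\mathcal A_p)\subseteq R'\cup\{0\}$.*

The idea is to use the rent of the high consumers as a memory. The monopolist is indifferent to its content, provided that a certain identity between two intervals holds. A low consumer can be served optimally only by a product which does not attract the high consumers, and this lets him read finitely many values from the memory. The low consumers can therefore impose functional equations on it. A fixed finite list of such equations decodes $R$ from $\theta$.

### 3.2 Persistent irregularity

Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$. Consider the disjoint unions
$$X:=L_1\cup L_2\cup H_1\cup H_2,\qquad Y^\circ:=Y_1\cup Y_2\cup Z_1\cup Z_2,\qquad Y:=Y^\circ\cup\{y_\star\},$$
where $L_j$, $H_i$, $Z_i$ are copies of $\mathbb T$, and $Y_j$ are copies of $\mathbb T\times[-3,3]$. One can think of $Y_j$ as basic products, with a style $z$ and a quality $r$, meant for the low consumers $L_j$. The $Z_i$ are premium products meant for the high consumers $H_i$.

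A market is given by a triple
$$(h,C,f)\in C^4(X\times Y^\circ)\times C^4(Y^\circ)\times C^1(X),\qquad C>0,\quad f>0,$$
where $\mu$ is proportional to $f\,dx$, and $h$ and $C$ are extended by zero at $y_\star$.

**Theorem 3.2** *For every $\alpha\in(0,1)$ there is a nonempty open set of such triples, for each of which there is a $C^1$ map $\bar y:X\to Y^\circ$ with the following properties.*

1. *Every minimizer $p$ satisfies $B_p(x)=\{\bar y(x)\}$ for almost every $x$, and $\bar y(X)\subseteq\mathcal A_p$. All minimizers coincide on $\bar y(X)$.*
2. *The set $\bar y(X)$ is the union of $Z_1$, $Z_2$, and the graphs in $Y_1$, $Y_2$ of two functions $r_1,r_2$.*
3. *The functions $r_1,r_2$, and the restrictions of any minimizer to $Z_1,Z_2$, are of class $C^2$, and are not of class $C^{2,\alpha}$ on any arc.*
4. *The functional $\mathcal F$ has no minimum.*

Real analytic triples are dense, so the open set contains some of them. The mechanism here is a cycle of four ties. It forces the rent, up to a constant, to solve a perturbation of the equation $w(x)=\lambda w(2x)+\eta\cos x$ of the Weierstrass function.

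## 4 Proofs

The two subsections are independent, and so is their notation.

### 4.1 Proof of Theorem 3.1

We first describe the equations that a market can impose.

**Definition 4.1** A *system of rules* is a list $Q_1,\dots,Q_n$ of polynomials in
$$(\zeta,t,v,b,a,\theta)\in\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathbb R^l\times\mathbb R^k\times\mathbb R,$$
of which only $Q_n$ depends on $a$. Fix $\theta$ and a continuous $f:[0,1]\to\mathbb R^m$. A *witness* of the $\nu$-th rule at $\zeta\in[0,1]$ is a point $(t,b,a)\in[0,1]^{m+l+k}$ such that
$$Q_\nu\big(\zeta,t,(f_1(t_1),\dots,f_m(t_m)),b,a,\theta\big)=0 .$$
We call $f$ a *solution* if every rule has a witness at every $\zeta\in[0,1]$. A solution is *$M$-regular* if $0\le f_i\le1$ and $\|f_i\|_{C^2}\le M$ for all $i$. The *output* $\mathrm{Out}(f)$ is the compact set of pairs $(\zeta,a)$ such that some $(t,b,a)$ is a witness of the last rule at $\zeta$.

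Theorem 3.1 follows at once from the next two lemmata. In the first one, $J$ is identified with $[0,1]$ by the increasing affine map.

**Lemma 4.2** *For every system of rules and every $M>0$ there are a polynomial family and a nondegenerate closed interval $J$ with the following property. If for some $\theta\in[0,1]$ there is an $M$-regular solution $f$, then in the corresponding market:*

1. *for every minimizer $p$ there is a solution $g$ such that, for almost every $x$ and every $y\in B_p(x)$, we have $(x,a(y))\in\mathrm{Out}(g)$ if $x\in J$, and $a(y)=0$ otherwise;*
2. *for some minimizer $p$, every nonzero point of $a(\mathcal A_p)$ lies in the second projection of $\mathrm{Out}(f)$.*

**Lemma 4.3** *For every $k$ there are a system of rules and $M>0$ with the following property. For every compact $R\subseteq[0,1]\times[0,1]^k$ with first projection $[0,1]$, there is $\theta\in[0,1]$ for which an $M$-regular solution exists and every solution has output contained in $R$.*

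**Proof of Lemma 4.2.** We work with $X=[0,6]$ and $\mu=dx/6$. A dilation then gives the statement.

*Step 1. A virtual valuation.* Let $\gamma(x):=x^3(1-x)^3$ on $[0,1]$, and $\gamma:=0$ elsewhere. Define $\xi$ by
$$\xi(6)=0,\qquad \xi'(x)=-1-2\gamma(x)+\gamma(x-3)+\gamma(x-4).$$
Then $\gamma\in C^2$, $\xi(0)=6$, $\xi'\le-1/2$, and $\xi(x)\ge(6-x)/2$. For a function $\varphi$ on $X$ we set
$$\Delta\varphi(x):=\varphi(x+3)+\varphi(x+4)-2\varphi(x),\qquad \mathcal L\varphi:=\varphi-\xi\varphi'-\gamma\,\Delta\varphi,$$
where $\gamma\Delta\varphi$ is understood to vanish outside $[0,1]$. The linear operator $\mathcal L$ fixes constants, and is bounded from $C^3$ to $C^2$. An integration by parts gives
$$\int_0^6\mathcal L\varphi\,dx=6\varphi(0)\qquad\text{for every Lipschitz }\varphi. \tag{4.1}$$

*Step 2. A model profile.* Let $\kappa$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $z\in X$ we set
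$$\rho(t):=t^2\kappa(t),\qquad \rho_z(x):=\rho(x-z),\qquad W(x):=2\int_0^x\xi,\qquad D^0_z:=W+\mathcal L\rho_z .$$
We claim that
$$(D^0_z)'(z)=0,\qquad D_z^0(x)-D_z^0(z)\ge\tfrac12(x-z)^2\quad\forall x\in X. \tag{4.2}$$

Near $z$ we have $\rho_z(x)=(x-z)^2$ and $\Delta\rho_z=-2\rho_z$. Hence $\mathcal L\rho_z(z)=0$ and $(\mathcal L\rho_z)'(z)=-2\xi(z)$, which proves the first claim.

For the second, let $t:=x-z$, and add the following three estimates.

- Since $\xi'\le-1/2$, we have $W(x)-W(z)\ge2\xi(x)t+t^2/2$.
- Since $\rho\ge0$ and $\rho'(t)\le2t$, we have $\rho(t)-\xi(x)\rho'(t)\ge-2\xi(x)t$.
- We have $-\gamma(x)\Delta\rho_z(x)\ge0$. Indeed, if $t\ge-2$ then $\rho(t+3)=\rho(t+4)=0$, and if $t<-2$ then $\rho(t)$ is the maximum of $\rho$ on $[t,\infty)$.

*Step 3. Polynomial profiles.* Let $\eta>0$. Let $\mathcal Q$ be the cube of polynomials of degree at most $4m+4$ with coefficients in $[-\eta,\eta]$. Let $\tilde\rho$ be a polynomial, to be fixed in Step 4, with $\|\tilde\rho-\rho\|_{C^3([-6,6])}\le\eta$. For $z\in X$ and $q\in\mathcal Q$ we set
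$$e(x):=q(x)-\tilde\rho(x-z),\qquad D:=W-\mathcal Le=D_z^0-\mathcal L(e+\rho_z).$$
We fix $\eta$ so small that $|(\mathcal L(e+\rho_z))''|\le1/4$ for all these choices. By (4.2) and Taylor's formula,
$$D(x)-D(z)\ge\tfrac38(x-z)^2+D'(z)(x-z).$$
Therefore
$$D(x)-D(z)+D'(z)^2\ge\tfrac18(x-z)^2\qquad\forall x\in X. \tag{4.3}$$

*Step 4. Interpolation.* Choose affine bijections $\iota_1,\dots,\iota_m$ from $[0,1]$ onto disjoint closed subintervals of $(0,1)$. A *configuration* is a pair $(z,T)$ of one of the following kinds:

- $z\in[0,1]$ and $T=\{z+3,z+4\}$;
- $z\in[1,2]$ and $T=\{3+\iota_i(t_i),\,4+\iota_i(t_i):1\le i\le m\}$, for some $t\in[0,1]^m$;
- $z\in[2,6]$ and $T=\emptyset$.

The points of $T\cup\{z\}$ are its *nodes*. Their mutual distances are bounded below, uniformly over all configurations.

A function $w\in C^2(X)$ is *balanced* if it vanishes outside $[3,5]$ and $w(x+3)+w(x+4)=0$ for all $x\in[0,1]$.

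We claim that $\tilde\rho$ and $\delta\in(0,1)$ can be fixed so that, for every configuration and every balanced $w$ with $\|w\|_{C^2}\le\delta$, there is $q\in\mathcal Q$ for which
$$e\le w\ \text{ on }X,\qquad e=w\ \text{ and }\ e'=w'\ \text{ at the nodes},\qquad D'(z)=0. \tag{4.4}$$

Let $\Pi(x):=(x-z)^4\prod_{\tau\in T}(x-\tau)^2$. Fix $\sigma>0$ such that the coefficients of $\sigma\Pi$ always lie in $[-\eta/2,\eta/2]$. Since $\tau-z\ge1$ for $\tau\in T$, the function $\rho_z+\sigma\Pi$ and its derivative vanish at the nodes. Moreover
$$\rho_z(x)+\sigma\Pi(x)\ge c_0\,\mathrm{dist}(x,T\cup\{z\})^2$$
with a uniform $c_0>0$. This follows from the first term when $|x-z|\le1/2$, and from the second term otherwise.

Given $\delta\le\eta$, take $\tilde\rho$ with $\|\tilde\rho-\rho\|_{C^3([-6,6])}\le\delta$. Let $H$ be the Hermite polynomial of degree at most $2|T|+2$ such that $r:=H+\rho_z-\tilde\rho(\cdot-z)$ satisfies $r=w$ and $r'=w'$ at the nodes, and
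$$r''(z)=\frac{(1-\xi'(z))\,w'(z)}{\xi(z)}\ \text{ if }z\in[3,5],\qquad r''(z)=0\ \text{ otherwise}.$$
The coefficients of $H$ are $O(\delta)$, uniformly. For small $\delta$ we therefore have $q:=H-\sigma\Pi\in\mathcal Q$ and, by Taylor's formula at the nearest node,
$$|r(x)-w(x)|\le c_0\,\mathrm{dist}(x,T\cup\{z\})^2 .$$
Since $e=r-\rho_z-\sigma\Pi$, the first two properties in (4.4) follow.

For the third, put $\varphi:=r-\sigma\Pi$. By (4.2),
$$-D'(z)=(\mathcal L\varphi)'(z)=(1-\xi'(z))\varphi'(z)-\xi(z)\varphi''(z)-(\gamma\Delta\varphi)'(z).$$
The first two terms cancel by the choice of $r''(z)$. If $z\ge1$, the last term vanishes because $\gamma(z)=\gamma'(z)=0$. If $z<1$, it vanishes because $\Delta\varphi$ agrees to first order at $z$ with $\Delta w$, which is zero on $[0,1]$. This proves the claim.

By extension and scaling, we can now fix $\varepsilon>0$ with the following property. Whenever $\|f_i\|_{C^2}\le M$ for all $i$, there is a balanced $w$ with
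$$\|w\|_{C^2}\le\delta,\qquad w(3+\iota_i(t))=\varepsilon f_i(t)\quad\forall t\in[0,1],\ \forall i. \tag{4.5}$$

*Step 5. The market.* Divide $[1,2]$ into $n$ equal closed intervals $J_1,\dots,J_n$, and let $J:=J_n$. Let $I_1,\dots,I_{n+5}$ be the list
$$[0,1],\ J_1,\dots,J_n,\ [2,3],\ [3,4],\ [4,5],\ [5,6].$$
Let $y':=(a,\zeta,q,t,v,b)$ range over $[0,1]^k\times[0,1]\times\mathcal Q\times[0,1]^{2m+l}$, which we identify affinely with a unit cube.

Fix $j$. Let $z\in I_j$ be the image of $\zeta$ under the increasing affine map from $[0,1]$ onto $I_j$, and let $e$ and $D$ correspond to $(z,q)$. The *defects* of $y'$ for the index $j$ are the following numbers:

- the components of $a$, unless $I_j=J$;
- $e(z)$ and $e'(z)$, if $I_j\subset[0,2]$;
- $e(z+3)+e(z+4)$, if $I_j=[0,1]$;
- $e(3+\iota_i(t_i))-\varepsilon v_i$ and $e(4+\iota_i(t_i))+\varepsilon v_i$ for all $i$, and $Q_\nu(\zeta,t,v,b,a,\theta)$, if $I_j=J_\nu$.

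Choose a constant $M_0$ such that $V:=\mathcal L(\mathrm{id})+W+M_0$ is positive on $X$. We set
$$h_j(x,y'):=x+e(x)+D(z)+M_0,\qquad C_j(y',\theta):=D'(z)^2+\sum(\text{defects})^2 .$$
These are polynomials, because $\gamma$, $\xi$ and $W$ are polynomials on $I_j$. By (4.3),
$$V(x)-\mathcal L[h_j(\cdot,y')](x)+C_j(y',\theta)\ge\tfrac18(x-z)^2+\sum(\text{defects})^2. \tag{4.6}$$

We now merge these families into one cube. A product is a pair $y=(y',\lambda)$ with $\lambda\in[0,1]^{n+5}$, and
$$h:=\sum_j\lambda_jh_j,\qquad C:=\sum_j\lambda_jC_j+M_1P(\lambda),\qquad P(\lambda):=\sum_j\lambda_j(1-\lambda_j)+\sum_{i<j}\lambda_i\lambda_j .$$
Condition (M3) holds with $y_\star=0$. The zeros of $P$ in the cube are $0$ and the unit vectors $\mathbf e_j$, and $P$ is bounded below by a positive multiple of the distance from this set. Consider
$$\ell(x,y):=V(x)-\mathcal L[h(\cdot,y)](x)+C(y,\theta).$$
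The function $\ell-M_1P$ is affine in $\lambda$, with coefficients bounded independently of $M_1$. Hence we can fix $M_1$ so large that
$$\ell(x,(y',\lambda))\ge\ell(x,(y',\lambda^\circ))+|\lambda-\lambda^\circ|,$$
where $\lambda^\circ$ is a zero of $P$ nearest to $\lambda$. For $\lambda^\circ=0$ the first term on the right is $V(x)>0$. For $\lambda^\circ=\mathbf e_j$ it is estimated by (4.6). We conclude that $\ell\ge0$, and that
$$\ell(x,y)=0\ \Longrightarrow\ \lambda=\mathbf e_j\text{ for some }j,\quad z=x,\quad\text{and all defects for }j\text{ vanish}. \tag{4.7}$$

*Step 6. A lower bound for $\mathcal G$.* Let $p\in\mathcal P$ and $u:=u_p$. Let $x$ satisfy (2.2), and let $y\in B_p(x)$. The function $\varphi:=u-h(\cdot,y)+p(y)$ is nonnegative, and $\varphi(x)=\varphi'(x)=0$. Computing $\mathcal L\varphi(x)$ both from the definition and by linearity, we obtain
$$m_p(x)=\mathcal Lu(x)-V(x)+\ell(x,y)+\gamma(x)\,[\varphi(x+3)+\varphi(x+4)]. \tag{4.8}$$
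The last two terms are nonnegative. By (4.1),
$$6\,\mathcal G(p)\ge6u(0)-\int_0^6V\ge-\int_0^6V. \tag{4.9}$$

*Step 7. The bound is attained.* Let $f$ be an $M$-regular solution, let $w$ be as in (4.5), and let $u:=\mathrm{id}+w\ge0$.

Given $x\in X$, we define a product $y_x$. Choose $j$ with $x\in I_j$, take $\lambda=\mathbf e_j$, and take $\zeta$ such that $z=x$. If $I_j=J_\nu$, let $(t,b,a)$ be a witness of the $\nu$-th rule at $\zeta$, with $a=0$ if $\nu<n$, and let $v_i:=f_i(t_i)$. Otherwise let $t,v,b,a$ be zero. Finally, choose $q$ as in (4.4), for the configuration of the kind corresponding to $I_j$.

All defects vanish and $D'(z)=0$, so $C(y_x,\theta)=0$. The function $h(\cdot,y_x)-u$ differs from $e-w$ by a constant, so it attains its maximum at $x$. Let $p$ be given by Lemma 2.2. By (4.4) we have $\mathcal Le(x)=\mathcal Lw(x)$, and hence
$$p(y_x)=h(x,y_x)-u(x)=W(x)-\mathcal Lw(x)+M_0=V(x)-\mathcal Lu(x).$$
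Thus $m_p\le\mathcal Lu-V$. Since $u(0)=0$, this gives $6\mathcal G(p)\le-\int V$, so $p$ is a minimizer. Statement (2) follows from Lemma 2.2 and the compactness of $\mathrm{Out}(f)$.

*Step 8. Every minimizer solves the rules.* Let $p$ be any minimizer, and let $u:=u_p$ and $w:=u-\mathrm{id}$. By Step 7, equality holds in (4.9). Hence $u(0)=0$, and the last two terms of (4.8) vanish for almost every $x$ and every $y\in B_p(x)$. We consider only such $x$, lying in the interior of some $I_j$. Then (4.7) holds with this index $j$. In particular $a(y)=0$ if $x\notin J$.

For $x\in[0,2]$, formula (2.2) gives $u'(x)=1+e'(z)=1$. Therefore $w=0$ on $[0,2]$. For these $x$, the functions $h(\cdot,y)-p(y)$ and $\mathrm{id}+e$ differ by a constant and agree at $x$. It follows that
$$\varphi=w-e\ge0\quad\text{on }X.$$

For $x\in(0,1)$ we have $\gamma(x)>0$, so $\varphi(x+3)=\varphi(x+4)=0$. Hence
$$w(x+3)+w(x+4)=e(x+3)+e(x+4)=0 .$$
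By continuity, the left side vanishes for every $x\in[0,1]$.

Now set $g_i(t):=w(3+\iota_i(t))/\varepsilon$. For $x\in J_\nu$, the vanishing of the defects gives
$$\varepsilon v_i=e(3+\iota_i(t_i))\le w(3+\iota_i(t_i))=-w(4+\iota_i(t_i))\le-e(4+\iota_i(t_i))=\varepsilon v_i .$$
So $v_i=g_i(t_i)$, and $(t,b,a)$ is a witness of the $\nu$-th rule at $\zeta$ for $g$. The set of $\zeta$ which have a witness is closed and has full measure, so $g$ is a solution. Taking $\nu=n$ proves statement (1). $\square$

**Remark 4.4** In this construction $a(y)$ enters only the cost. It can be made visible to the consumers by adding to $e$ the term $\varepsilon'\sum_ia_ix^{d+i}$, where $d$ exceeds the degrees of $q$ and $\tilde\rho$. For small $\varepsilon'$, Steps 3 and 4 treat this term like the error $\tilde\rho-\rho$. For the products with $\lambda=\mathbf e_j$, the numbers $\varepsilon'a_i$ are then coefficients of the valuation $h(\cdot,y)$.

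**Proof of Lemma 4.3.** Three conventions shorten the description of the rules. Several equations can be merged by summing squares. An unknown function can be evaluated at a polynomial expression with values in $[0,1]$, by adding an equation for $t_i$. It can also be evaluated several times in one rule, by introducing copies of it and rules of the form $f_i(\zeta)=f_j(\zeta)$.

For a closed set $E\subseteq[0,1]$ containing $0$ and $1$, let $\psi_E$ be zero on $E$, and equal to $(t-t^-)^3(t^+-t)^3$ on each component $(t^-,t^+)$ of $[0,1]\setminus E$. Its zero set is $E$, and it is of class $C^2$ with a norm bounded independently of $E$.

There are five unknown functions, $\chi,\omega,\phi,S,g$.

*Step 1. Three self-similar functions.* The first rules are
$$3^6\chi(\zeta/3)=3^6\chi((\zeta+2)/3)=\chi(\zeta),\qquad 3^6\chi((\zeta+1)/3)=\zeta^3(1-\zeta)^3,$$
$$2^6\omega(\zeta/2)=\omega(\zeta),\qquad 2^6\omega((\zeta+1)/2)=\zeta^3(1-\zeta)^3 .$$
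Their only continuous solutions are $\chi=\psi_{\mathcal C}$, where $\mathcal C$ is the middle-third Cantor set, and $\omega=\psi_{\mathcal D}$, where $\mathcal D:=\{0\}\cup\{2^{-n}:n\ge0\}$.

Let $r:=k+2$ and $\Lambda:=2^{2r+1}$. The next rule is
$$\Lambda\phi(\zeta/3)=\phi(\zeta),\qquad \Lambda\phi((\zeta+2)/3)=1+\phi(\zeta).$$
By iteration, every continuous solution satisfies
$$\phi\Big(\sum_{n\ge1}2\beta_n3^{-n}\Big)=\sum_{n\ge1}\beta_n\Lambda^{-n}\qquad(\beta_n\in\{0,1\}). \tag{4.10}$$

This rule has a $C^2$ solution with values in $[0,1]$. Define $\phi$ on $\mathcal C$ by (4.10). Interpolate on $[1/3,2/3]$ by a smooth nondecreasing function which is constant near the endpoints, and fill the other gaps by the rule. On the gaps of length $3^{-n}$ the first two derivatives are $O((9/\Lambda)^n)$. So the derivative on the gaps, extended by zero on $\mathcal C$, is of class $C^1$. Since $\phi$ is continuous and nondecreasing, and $\phi(\mathcal C)$ is a null set, $\phi$ is a primitive of this function.

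*Step 2. A pairing.* Consider the continuous map
$$\mathcal C^{2r}\ni(c_0,\dots,c_{2r-1})\longmapsto \vartheta:=\frac14+\sum_{j=0}^{2r-1}2^j\phi(c_j).$$
By (4.10), the $n$-th digit in base $\Lambda$ of the sum is less than $\Lambda/2$, and it determines the $n$-th ternary digit of every $c_j$. Hence the map is a homeomorphism onto a compact set $\Omega\subset[1/4,3/4]$. Define
$$\Phi(\vartheta):=\Big(\frac{c_0+c_1}2,\dots,\frac{c_{2r-2}+c_{2r-1}}2\Big).$$
Since $\mathcal C+\mathcal C=[0,2]$, this is a continuous map of $\Omega$ onto $[0,1]^r$.

The condition "$\vartheta\in\Omega$ and $\Phi(\vartheta)=\alpha$" can be part of a rule: we take the $c_j$ as variables of the witness, and require $\chi(c_j)=0$ together with the two formulas above. We abbreviate it as $\Phi(\vartheta)=\alpha$.

*Step 3. The decoding rules.* We add the rule $S(1)=\theta$, and the following two.

**(D)** For every $\zeta$ there are $\sigma,\tau,\vartheta\in[0,1]$ and $\alpha\in[0,1]^r$ such that
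$$\omega(\sigma)=0,\qquad 2\zeta=\sigma(1+\tau),\qquad \Phi(\vartheta)=\alpha,$$
$$S(\sigma)=\sigma^3\vartheta,\qquad S(\sigma/2)=(\sigma/2)^3\alpha_1,$$
$$g\big((1-\tau)\alpha_2+\tau\alpha_3\big)=(\alpha_3-\alpha_2)^6\,\tau^3(1-\tau)^3 .$$

**(O)** For every $\zeta$ there are $\vartheta,\beta\in[0,1]$ and $a\in[0,1]^k$ such that $g(\vartheta)=0$ and $\Phi(\vartheta)=(\zeta,a,\beta)$.

The last rule of the system is (O). The system depends only on $k$.

*Step 4. The choice of $\theta$.* Given $R$, let
$$E:=\{0,1\}\cup\Phi^{-1}(R\times[0,1]).$$
List the components of $[0,1]\setminus E$ as $(t_n^-,t_n^+)$, $n\ge0$, with repetitions if necessary. There is a sequence $\vartheta_n\in\Omega$ such that
$$\Phi(\vartheta_n)=(\vartheta_{n+1},t_n^-,t_n^+,0,\dots,0)\qquad\forall n\ge0 .$$
Indeed, finitely many of these equations can be solved backwards because $\Phi$ is onto, and $\Omega^{\mathbb N}$ is compact. We set $\theta:=\vartheta_0$.

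*Step 5. A regular solution exists.* Take $\chi,\omega,\phi$ as in Step 1, $g:=\psi_E$, and
$$S(t):=\sum_{n\ge0}8^{-n}\vartheta_n\,S_0(2^nt),$$
where $S_0$ is a fixed smooth function with values in $[0,1]$, support in $(3/4,5/4)$, and $S_0(1)=1$. These five functions have values in $[0,1]$, and their $C^2$ norms are bounded by a constant $M$ independent of $R$.

If $2^{-n-1}\le\zeta\le2^{-n}$, rule (D) is witnessed by $\sigma=2^{-n}$, $\tau=2^{n+1}\zeta-1$ and $\vartheta=\vartheta_n$. At $\zeta=0$ it is witnessed by $\sigma=\tau=0$ and $\vartheta=\vartheta_0$. Rule (O) holds because $\Phi$ is onto and the first projection of $R$ is $[0,1]$.

*Step 6. Every solution has output in $R$.* Consider any solution. If $2^{-n-1}<\zeta<2^{-n}$, a witness of (D) has $\sigma\in\mathcal D\cap[\zeta,2\zeta]$. Hence $\sigma=2^{-n}$ and $\tau=2^{n+1}\zeta-1$.

Suppose that $S(2^{-n})=8^{-n}\vartheta_n$, as is the case for $n=0$. Then the witness has $\vartheta=\vartheta_n$ and $\alpha=\Phi(\vartheta_n)$. It follows that $S(2^{-n-1})=8^{-n-1}\vartheta_{n+1}$ and, letting $\zeta$ vary, that $g>0$ on $(t_n^-,t_n^+)$.

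By induction, all zeros of $g$ lie in $E$. A witness of (O) therefore has $\vartheta\in E\cap\Omega$, which means that $(\zeta,a)\in R$. $\square$

### 4.2 Proof of Theorem 3.2

We set $d(t):=1-\cos t$. Functions and maps on $\mathbb T$ are identified with their lifts to $\mathbb R$.

**A technical lemma.** The following result describes how one tie transmits second derivatives.

**Lemma 4.5** *Let $n\in\{1,2\}$ and $0<\lambda\le1$, and let $F^0(x,z,w):=\lambda(w-d(nx-z))$ on $\mathbb T^2\times[-1/2,1/2]$. For every $\varepsilon>0$ there are $\delta,K>0$ with the following property. If $\|F-F^0\|_{C^3}\le\delta$ and $\|\varphi\|_{C^2},\|\psi\|_{C^2}\le\delta$, then the maximum*
$$\mathcal T\varphi(x):=\max_zF(x,z,\varphi(z))$$
*is attained at a unique point $\zeta(x)$, and*

1. $\|\zeta-n\,\mathrm{id}\|_{C^1}\le\varepsilon$;
2. $\mathcal T\varphi\in C^2$, *and* $\|\mathcal T\varphi\|_{C^2}\le(n^2\lambda+\varepsilon)\|\varphi\|_{C^2}+K\|F-F^0\|_{C^3}$;
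3. $\|\mathcal T\varphi-\mathcal T\psi\|_{C^0}\le(\lambda+\varepsilon)\|\varphi-\psi\|_{C^0}$;
4. *for all $x,x'\in\mathbb R$, with $\Theta:=\varphi''(\zeta(x))-\varphi''(\zeta(x'))$,*
$$\big|(\mathcal T\varphi)''(x)-(\mathcal T\varphi)''(x')-n^2\lambda\Theta\big|\le\varepsilon|\Theta|+K|x-x'| .$$

*The same holds with the minimum in place of the maximum, for $F^0=\lambda(w+d(nx-z))$.*

*Proof.* The function $G(x,z):=F(x,z,\varphi(z))$ is $C^2$-close to $-\lambda d(nx-z)$. Hence it has a unique, nondegenerate maximum in $z$, and $\zeta'=-G_{xz}/G_{zz}$. This proves (1). Statement (3) follows from $|F_w|\le\lambda+\delta$.

Moreover $(\mathcal T\varphi)'=G_x$ and
$$(\mathcal T\varphi)''=G_{xx}-\frac{G_{xz}^2}{G_{zz}}=:\Psi_F\big(x,\zeta,\varphi(\zeta),\varphi'(\zeta),\varphi''(\zeta)\big).$$
Let $t:=nx-\zeta$. For $F=F^0$ the equation $G_z=0$ reads $\varphi'(\zeta)=-\sin t$, and we find
$$|\mathcal T\varphi|\le\lambda\|\varphi\|_{C^0},\qquad(\mathcal T\varphi)'=n\lambda\varphi'(\zeta),\qquad \Psi_{F^0}=n^2\lambda\,\frac{\varphi''(\zeta)\cos t}{\cos t-\varphi''(\zeta)} .$$
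For general $F$ these relations hold up to $O(\|F-F^0\|_{C^3})$, which gives (2).

On the convex region where $t$ and the last three arguments are small, $\Psi_F$ is $C^1$-close to $\Psi_{F^0}$. There its derivative in the last argument is within $\varepsilon$ of $n^2\lambda$, and its other derivatives are bounded. The first four arguments are uniformly Lipschitz functions of $x$, so (4) follows from the mean value theorem.

The case of the minimum follows by changing signs. $\square$

**The reference market.** Replacing $h$ by $h-C$ and $p$ by $p-C$, we may assume that $C=0$. It then suffices to find an open set of pairs $(h,f)$.

Fix $\lambda$ with $2^{-\alpha}<4\lambda<1$, and then small $\varepsilon,\beta>0$ such that
$$(4\lambda+\varepsilon)(2+\varepsilon)^\beta<1<(4\lambda-2\varepsilon)(2-\varepsilon)^\alpha. \tag{4.11}$$
Let $\lambda_{22}:=\lambda$ and $n_{22}:=2$, and let $\lambda_{ij}:=n_{ij}:=1$ for the other three pairs $i,j\in\{1,2\}$. We set
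$$\kappa_j:=\tfrac12(\lambda_{1j}+\lambda_{2j}),\qquad b^0_j(r):=2+\kappa_jr-r^2,$$
and, for $y\in Y^\circ$,
$$h^0(x,y):=\begin{cases}b_j^0(r)-d(x-z)&x\in L_j,\ y=(z,r)\in Y_j,\\ b_j^0(r)+1+\lambda_{ij}\big(r-d(n_{ij}x-z)\big)&x\in H_i,\ y=(z,r)\in Y_j,\\ 5-d(x-z)&x\in H_i,\ y=z\in Z_i,\\ -20&\text{otherwise.}\end{cases}$$
Note that $h^0\ge-20$, and that the second expression is at most $4$.

In Steps 1 to 4 we take $\delta>0$ small, and then $(h,f)$ in a sufficiently small neighborhood of $(h^0,1)$. The words "close" and "small" refer to errors which can be made arbitrarily small by these two choices.

*Step 1. The cycle of ties.* Let $b_j(z,r):=\max_{x\in L_j}h(x,(z,r))$ on $Y_j$. The maximum point $\chi_j(z,r)$ is unique and $C^3$-close to $z$, and $b_j$ is $C^3$-close to $b_j^0$. Hence
$$e_{ij}(x,z,r):=h(x,(z,r))-b_j(z,r)-1\qquad(x\in H_i,\ (z,r)\in Y_j)$$
is $C^3$-close to $\lambda_{ij}(r-d(n_{ij}x-z))$. For $i\ne j$ and $|w|\le1/2$, the equation $e_{ij}(x,z,r)=w$ has a unique solution $r=\hat e_{ij}(z,x,w)$, which is $C^3$-close to $w+d(z-x)$.

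Given $\varphi$ with $\|\varphi\|_{C^2}\le\delta$, define successively
$$\begin{aligned}r_1(z)&:=\min_x\hat e_{21}(z,x,\varphi(x)),& w_1(x)&:=\max_ze_{11}(x,z,r_1(z)),\\ r_2(z)&:=\min_x\hat e_{12}(z,x,w_1(x)),&\mathcal S\varphi(x)&:=\max_ze_{22}(x,z,r_2(z)).\end{aligned}$$
We apply Lemma 4.5 four times, with a smaller $\varepsilon$. Since $4\lambda<1$, the operator $\mathcal S$ maps the ball $\|\varphi\|_{C^2}\le\delta$ into itself. It is a contraction for the sup norm, with constant at most $1/2$. Moreover
$$\big|(\mathcal S\varphi)''(x)-(\mathcal S\varphi)''(x')-4\lambda\Theta\big|\le\varepsilon|\Theta|+K|x-x'|,\qquad\Theta:=\varphi''(Tx)-\varphi''(Tx'). \tag{4.12}$$
Here $K$ is uniform, and $T$ is the composition of the four maps $\zeta$. It satisfies $|T'-2|\le\varepsilon$.

Let $[\cdot]_\beta$ denote the Hölder seminorm. By (4.11) and (4.12), for a large uniform $K'$ the set
$$\mathcal B:=\{\varphi:\|\varphi\|_{C^2}\le\delta,\ [\varphi'']_\beta\le K'\}$$
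is invariant under $\mathcal S$. It is compact in $C^2$, so $\mathcal S$ has a fixed point $w_2\in\mathcal B$, which is the only one in the ball. The fixed point depends continuously on $h$ in $C^0$, because the contraction is uniform. By the compactness of $\mathcal B$, it does so in $C^2$.

The definition of $r_1$ says that $e_{21}(x,z,r_1(z))\le\varphi(x)$ for all $x,z$, with equality along the graph of a diffeomorphism close to the identity. The same applies to $r_2$. Thus, for every $\varphi$ in the ball,
$$\varphi(x)=\max_ze_{21}(x,z,r_1(z)),\qquad w_1(x)=\max_ze_{12}(x,z,r_2(z)). \tag{4.13}$$
From now on $\varphi=w_2$. Then for all four pairs $(i,j)$ we have
$$w_i(x)=\max_ze_{ij}(x,z,r_j(z)), \tag{4.14}$$
with a maximum point $\zeta_{ij}(x)$ which is $C^1$-close to $n_{ij}x$.

*Step 2. The candidate.* Let $u:=0$ on $L_1\cup L_2$, and $u:=1+w_i$ on $H_i$.

For $x\in L_j$ let $\bar y(x):=(z,r_j(z))$, where $z$ solves $\chi_j(z,r_j(z))=x$. For $z\in Z_i$ consider
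$$\pi_i(z):=\max_{x\in H_i}[h(x,z)-u(x)] .$$
The function $\pi_i-4$ is obtained from $-w_i$ as in Lemma 4.5, with $n=\lambda=1$. The maximum point defines a diffeomorphism from $Z_i$ to $H_i$, and we let $\bar y$ be its inverse on $H_i$.

The map $\bar y$ is $C^1$-close to $x\mapsto(x,0)$ on $L_j$, and to the identity on $H_i$. Its image is as in statement (2). By (4.14), and since the values close to $-20$ do not compete, $h(\cdot,\bar y(x))-u$ attains its maximum over $X$ at $x$. Lemma 2.2 gives a price list $\bar p$ with rent $u$. It equals $\pi_i$ on $Z_i$, and $b_j$ on the graph of $r_j$.

Define $\tau_{ij}:H_i\to L_j$ by $\tau_{ij}:=\chi_j(\zeta_{ij},r_j\circ\zeta_{ij})$. This map is $C^1$-close to $x\mapsto n_{ij}x$. By (4.14),
$$\bar y(\tau_{ij}(x'))\in A_{\bar p}(x')\qquad\forall x'\in H_i. \tag{4.15}$$

*Step 3. Multipliers.* We look for $\xi\in C^1(X)$ and positive $\gamma_{ij}\in C^0(H_i)$ such that $\bar y(x)$ is the only maximum point in $Y$ of
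$$U(x,y):=f(x)h(x,y)-\xi(x)h_x(x,y)-\sum_{i=1}^2\ \sum_{\tau_{ij}(x')=x}\frac{\gamma_{ij}(x')}{\tau_{ij}'(x')}\,\big[h(x',y)-h(x,y)\big].$$
The double sum is present only for $x\in L_j$.

Let $\partial$ be the derivative in $y$ along $\bar y(X)$, namely $\partial_z$ on $Z_i$ and $\partial_z+r_j'(z)\partial_r$ on $Y_j$. We set
$$\xi(x):=f(x)\,\frac{\partial h}{\partial h_x}(x,\bar y(x)),$$
where the fraction is the quotient of the two functions $\partial h$ and $\partial h_x$. For $h=h^0$ the denominator is $\cos(x-z)$. The numerator is $\sin(x-z)$, plus $r_j'(z)(\kappa_j-2r)$ on $L_j$. Since $r_j$ is small in $C^2$, the function $\xi$ is of class $C^1$ and small in $C^1$.

By (4.15), whenever $\tau_{ij}(x')=x$, both $h(x,\cdot)-b_j$ and $h(x',\cdot)-b_j$ attain their maximum along the graph of $r_j$ at $\bar y(x)$. Hence $\partial$ annihilates every bracket in $U$ at that point. Therefore $\partial U(x,\bar y(x))=0$ for all $x\in X$, whatever the $\gamma_{ij}$.

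We determine the $\gamma_{ij}$ from the four equations
$$\gamma_{i1}+\gamma_{i2}=f+\xi'\ \text{ on }H_i,\qquad P_{1j}\gamma_{1j}+P_{2j}\gamma_{2j}=(fh_r-\xi h_{xr})(x,\bar y(x))\ \text{ on }L_j, \tag{4.16}$$
where
$$P_{ij}\gamma(x):=\sum_{\tau_{ij}(x')=x}\frac{\gamma(x')}{\tau'_{ij}(x')}\,\big[h_r(x',\bar y(x))-h_r(x,\bar y(x))\big].$$
The equations on $L_j$ say that $U_r(x,\bar y(x))=0$.

The bracket in $P_{ij}$ is close to $\lambda_{ij}$. As an operator on continuous functions, $P_{22}$ thus has norm close to $\lambda<1/4$. Each of the other three operators is invertible, and both it and its inverse have norm close to $1$. Eliminating $\gamma_{21},\gamma_{11},\gamma_{12}$ from (4.16) leaves an equation for $\gamma_{22}$, with operator
$$P_{22}-P_{12}P_{11}^{-1}P_{21}.$$
By the Neumann series, (4.16) is uniquely solvable, with a uniformly bounded solution operator. Its right-hand sides are close to $1$ and $\kappa_j$, so the constants $1/2$ solve it up to a small error. Hence every $\gamma_{ij}$ is uniformly close to $1/2$.

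It follows that $U(x,\cdot)$ is $C^2$-close, uniformly in $x$, to the function $U^0(x,\cdot)$ obtained with $h^0$, $f=1$, $\xi=0$, $\gamma_{ij}=1/2$ and $\tau_{ij}(x)=n_{ij}x$. For $x\in H_i$ we have $U^0=h^0$, whose only maximum point is $z=x\in Z_i$. For $x\in L_j$ we have
$$U^0(x,(z,r))=1-r^2-(2-\kappa_j)\,d(x-z)\quad\text{on }Y_j,$$
while $U^0(x,y_\star)=0$, and $U^0\le-20$ on the other components.

In both cases the maximum point of $U^0(x,\cdot)$ is unique, interior and nondegenerate, and $\bar y(x)$ is a critical point of $U(x,\cdot)$ close to it. Hence $\bar y(x)$ is the only maximum point of $U(x,\cdot)$.

*Step 4. We prove statements (1) and (4).* Let $p\in\mathcal P$ and $v:=u_p$. For almost every $x$ and every $y\in A_p(x)$, formulas (2.1) and (2.2) give
$$p(y)=h(x,y)-v(x),\qquad h_x(x,y)=v'(x),\qquad h(x',y)-h(x,y)\le v(x')-v(x).$$
Therefore
$$f(x)p(y)\le U(x,\bar y(x))+\xi(x)v'(x)-f(x)v(x)+\sum_i\sum_{\tau_{ij}(x')=x}\frac{\gamma_{ij}(x')}{\tau_{ij}'(x')}\,[v(x')-v(x)]. \tag{4.17}$$
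Take $y\in B_p(x)$ and integrate over $X$. We integrate $\xi v'$ by parts, and substitute $x=\tau_{ij}(x')$ in the terms containing $v(x')$. By (4.16), the coefficient of $v$ on $H_i$ vanishes. We obtain
$$-\int_Xf\,m_p\,dx\le\int_XU(x,\bar y(x))\,dx-\int_{L_1\cup L_2}\nu\,v\,dx, \tag{4.18}$$
where $\nu\ge f+\xi'>0$.

For $p=\bar p$ and $y=\bar y(x)$, equality holds in (4.17) by (4.15), and $v=0$ on $L_1\cup L_2$. Since every rent is nonnegative, $\bar p$ is a minimizer.

Now let $p$ be any minimizer. Then $v=0$ on $L_1\cup L_2$, and equality holds in (4.17) for almost every $x$ and every $y\in B_p(x)$. By Step 3 this forces $y=\bar y(x)$. As the $\gamma_{ij}$ are positive, it also forces
$$v(x')=h(x',\bar y(x))-h(x,\bar y(x))=u(x')\qquad\text{when }\tau_{ij}(x')=x .$$
By continuity, $v=u$ on $X$. Hence $p(\bar y(x))\ge h(x,\bar y(x))-u(x)$ for all $x$, with equality almost everywhere. By lower semicontinuity, equality holds everywhere. This proves (1).

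In particular (4.15) holds for every minimizer $p$. Each high consumer is then indifferent between a product with price close to $4$ and one with price close to $2$, so $\mathcal F(p)>\mathcal G(p)$. On the other hand, since $\mathcal G\le\mathcal F$, Theorem 2.1 shows that a minimum point of $\mathcal F$ would be a minimizer with $\mathcal F(p)=\mathcal G(p)$. This proves (4).

*Step 5. The open set.* We fix $\delta$ and an open neighborhood of $(h^0,1)$ in which Steps 1 to 4 apply. Let $h^\eta$ be obtained from $h^0$ by adding $\eta\cos x$ on $H_2\times Y_2$, with $\eta>0$ small.

For $h^\eta$ we have $e_{21}=e_{11}=e_{12}=r-d(x-z)$. By (4.13), this gives $w_1=\varphi$ and $\max_z[r_2(z)-d(x-z)]=\varphi(x)$. Hence $\mathcal S\varphi(x)=\lambda\varphi(2x)+\eta\cos x$, and the fixed point is
$$w_2(x)=\eta\sum_{n\ge0}\lambda^n\cos(2^nx).$$
The Fourier coefficient of $w_2''$ at frequency $2^n$ is a fixed nonzero multiple of $(4\lambda)^n$. Since $4\lambda>1/2$, the function $w_2''$ is not Lipschitz. So there are $x_0\ne x_0'$ with
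$$|w_2''(x_0)-w_2''(x_0')|>\frac K\varepsilon\,|x_0-x_0'|. \tag{4.19}$$
By Step 1, this inequality persists for all $(h,f)$ in an open neighborhood of $(h^\eta,1)$. This is our open set.

*Step 6. We prove statement (3).* Fix $(h,f)$ in the open set. The map $T$ associated with $w_2$ is a diffeomorphism of $\mathbb R$. For $m\in\mathbb Z$ and $n\ge0$, consider the two points $T^{-n}(x_0+2\pi m)$ and $T^{-n}(x_0'+2\pi m)$. Let $l_n$ be their distance, and let $\Theta_n$ be the absolute value of the difference of $w_2''$ at these points. We have $l_{n+1}\le l_n/(2-\varepsilon)$.

If $\Theta_n\ge(K/\varepsilon)l_n$, then (4.12) and (4.11) give
$$\Theta_{n+1}\ge(4\lambda-\varepsilon)\Theta_n-Kl_{n+1}\ge(4\lambda-2\varepsilon)\Theta_n\ge\frac K\varepsilon\,l_{n+1}.$$
By (4.19) and induction, this holds for every $n$. Hence
$$\frac{\Theta_n}{l_n^\alpha}\ge\big[(4\lambda-2\varepsilon)(2-\varepsilon)^\alpha\big]^n\,\frac{\Theta_0}{l_0^\alpha}\longrightarrow+\infty,$$
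uniformly in $m$. Consecutive values of $m$ give points at distance at most $2\pi(2-\varepsilon)^{-n}$. So every interval contains one of these pairs for all large $n$, and $w_2''$ is not $\alpha$-Hölder on any arc.

Finally, by statements (1) and (4) of Lemma 4.5, if $(\mathcal T\varphi)''$ is $\alpha$-Hölder on an arc, then so is $\varphi''$ on the image of that arc under $\zeta$. The conclusion therefore passes from $w_2$ to $r_1,w_1,r_2$, and from $w_i$ to $\pi_i$. All these functions are of class $C^2$, and adding back the $C^4$ cost changes neither property. $\square$

## 5 Counterexamples

We work in the polynomial family of Theorem 3.1. The first two examples prove Theorem 1.1.

**Example 5.1 (Arbitrary allocations)** Let $\psi:J\to[0,1]^k$ be continuous, and let $R$ be its graph. By statement (1) of Theorem 3.1, every minimizer satisfies $a(B_p(x))=\{\psi(x)\}$ for almost every $x\in J$.

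In particular, $\psi$ can be nowhere differentiable. Polynomial data therefore guarantee no modulus of continuity for the allocation, and they do not guarantee bounded variation, even after a modification on a null set.

**Example 5.2 (Arbitrary product lines)** Let $K\subseteq[0,1]^k$ be compact and contain $0$, and let $\{a_n\}$ be a dense sequence in $K$. Write $J$, without its left endpoint, as a union of nondegenerate closed intervals $I_n$ with disjoint interiors, accumulating only at that endpoint. Let $R$ be the closure of $\bigcup_nI_n\times\{a_n\}$.

Over the interior of $I_n$, the fiber of $R$ is $\{a_n\}$. By statement (1) of Theorem 3.1, for every minimizer the set $a(\mathcal A_p)$ contains every $a_n$. This set is compact by Theorem 2.1, so it contains $K$. By statement (2) of Theorem 3.1, some minimizer satisfies $a(\mathcal A_p)=K$.

**Example 5.3 (Product lines of large dimension)** Take $K=[0,1]^k$ in the previous example. Since $a$ is Lipschitz, every optimal product line has Hausdorff dimension at least $k$. Thus, although the consumers depend on a single parameter and the data are polynomial, the monopolist may have to offer a set of products of arbitrarily large dimension.

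## References

[1] A. Araujo, H. Moreira; Adverse selection problems without the Spence–Mirrlees condition, *J. Econ. Theory* **145** (2010), 1113–1141.

[2] Y. Cai, N. R. Devanur, S. M. Weinberg; A duality based unified approach to Bayesian mechanism design, *Proceedings of STOC 2016*, 926–939.

[3] G. Carlier; A general existence result for the principal-agent problem with adverse selection, *J. Math. Econ.* **35** (2001), 129–150.

[4] G. Carlier, T. Lachand-Robert; Regularity of solutions for some variational problems subject to a convexity constraint, *Comm. Pure Appl. Math.* **54** (2001), 583–594.

[5] J. W. Cooper, D. Král', T. L. Martins; Finitely forcible graph limits are universal, *Adv. Math.* **340** (2018), 819–854.

[6] C. Daskalakis, A. Deckelbaum, C. Tzamos; Strong duality for a multiple-good monopolist, *Econometrica* **85** (2017), 735–767.

[7] A. Figalli, Y.-H. Kim, R. J. McCann; When is multidimensional screening a convex program?, *J. Econ. Theory* **146** (2011), 454–478.

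[8] K. Falconer; *Fractal Geometry: Mathematical Foundations and Applications*, second edition, Wiley, 2003 (background on Hausdorff dimension and Weierstrass functions).

[9] M. Ghisi, M. Gobbino; The monopolist's problem: existence, relaxation, and approximation, *Calc. Var. Partial Differential Equations* **24** (2005), 111–129. Statement numbers refer to the preprint of January 21, 2003.

[10] P. Hieronymi, M. Tychonievich; Interpreting the projective hierarchy in expansions of the real line, *Proc. Amer. Math. Soc.* **142** (2014), 3259–3267.

[11] J. L. Kaplan, J. Mallet-Paret, J. A. Yorke; The Lyapunov dimension of a nowhere differentiable attracting torus, *Ergodic Theory Dynam. Systems* **4** (1984), 261–281.

[12] P. Lahr, A. Niemeyer; Extreme points in multi-dimensional screening, preprint, 2024.

[13] P. Lahr, A. Niemeyer, M. Pycia; Complex menus in discriminatory pricing, arXiv:2611.07128.

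[14] R. J. McCann, L. D. O'Brien, C. Rankin; On the Hausdorff dimension and singularities of the monopolist's free boundary curve, arXiv:2603.14100.

[15] R. J. McCann, C. Rankin, K. S. Zhang; $C^{1,1}$ regularity for principal-agent problems, *Adv. Math.* **478** (2025); arXiv:2303.04937.

[16] M. Mussa, S. Rosen; Monopoly and product quality, *J. Econ. Theory* **18** (1978), 301–317.

[17] R. B. Myerson; Optimal auction design, *Math. Oper. Res.* **6** (1981), 58–73.

[18] J.-C. Rochet, P. Choné; Ironing, sweeping, and multidimensional screening, *Econometrica* **66** (1998), 783–826.

[19] H. Sagan; *Space-Filling Curves*, Springer, New York, 1994.

[20] C. Schottmüller; Adverse selection without single crossing: monotone solutions, *J. Econ. Theory* **158** (2015), 127–164.
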